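# Security Index against Moving Attackers: Theory and Limits of Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The security index of a sensor or actuator counts the components that an attacker needs in order to manipulate it undetected. The count is taken over the whole attack, although an attacker may release one component and move to another. In this paper, we introduce a *mobile security index*, which counts only the components used within any $\tau$ consecutive steps. For linear plants of order $n$, it equals the usual index if $\tau\ge n+1$, and this threshold is sharp. For each fixed $\tau$, however, no algorithm computes it for all plants, even from an exact rational model or from noise-free, persistently exciting rational data. From either input, we compute an enclosure within a factor of two, and we prove that no algorithm guarantees a smaller factor. If the attack must end in finite time, the best computable factor is exactly three.

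**Keywords:** Security index, moving attacks, data-driven method, linear systems, undecidability

## 1. Introduction

An operator with limited means of protection needs to know which components are easiest to attack. The *security index* was introduced for this purpose in power networks (Sandberg et al., 2010), and was later formulated for perfectly undetectable attacks on dynamical systems (Milošević et al., 2020; Gracy et al., 2021). For a component $i$, it is the least number of sensors and actuators used by an undetectable attack that involves $i$. The index is NP-hard to compute, but finitely many rank tests determine it.

Shinohara et al. (2025) obtained the index from input/output (I/O) data. They describe an attack by sliding data windows and count the components that are active in at least one window. Exchanging two operations in their objective gives the largest number of components active in the *same* window. This is the relevant cost for an attacker who can move between components, and it leads to our question: *Can the risk level of a component still be computed when the attacker moves?*

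Our contributions are the following.

1. We define the mobile security index for a window length $\tau$. For plants of order $n$, the usual index exceeds it by a factor of at most $\lceil (n+1)/\tau\rceil$, and this factor is attained.
2. From a rational model or sufficiently exciting noise-free rational data, we compute a lower bound on the mobile index that is accurate within a factor of two. For attacks of finite duration, the same bound is accurate within a factor of three.
3. We prove that no algorithm improves either factor, whatever its running time. This holds for every fixed $\tau$, already for finite impulse response plants of bounded size.

Moving adversaries are familiar in cryptography (Ostrovsky and Yung, 1991) and secure estimation (Liu et al., 2017). The closest work is Poe et al. (2024), on left invertibility under inputs with time-varying sparse support. For $\tau=1$, their subspace arrangements decide whether *some* undetectable attack exists, and Section 3.3 builds on that idea. They do not consider attacks through a prescribed component. Our reductions use the encoding of Post's problem by Paterson (1970) and Müller-Olm and Seidl (2004), and the encoding of the word problem by Mihailova (1958). To our knowledge, neither the uncomputability of a security index nor the two optimal factors have appeared before.

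Section 2 reviews the models and the usual index. Section 3 defines the mobile index, compares the two indices, and gives the algorithm. Section 4 proves that its factors are optimal, and Section 5 concludes.

**Notation.** We write $\mathbb Z^+$ for the non-negative integers, $[k,l]$ for an integer interval, and $\mathbb I\{\cdot\}$ for the indicator function. For a vector signal $a$, let $\Gamma_a[k,l]\triangleq\bigcup_{t=k}^{l}\operatorname{supp}a(t)$.

## 2. Problem Formulation

This section recalls the setting of Shinohara et al. (2025).

### 2.1 System Model and Data Representation

The plant is
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k), \tag{1}$$
with $n$ states, $m$ actuators, and $p$ sensors. Throughout, (1) is controllable and observable, and $B$ has full column rank.

**Assumption 1.** An algorithm receives either rational matrices $A,B,C$, or an integer $L\ge n$ and a noise-free rational I/O record whose input is persistently exciting of order $n+2L$.

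The excitation condition means that the input Hankel matrix of depth $n+2L$ has full row rank. The two inputs are effectively interchangeable. A model yields such a record by simulation. A record yields the impulse response through linear equations (Markovsky and Rapisarda, 2008), and hence a rational minimal realization.

### 2.2 Attack Model

A known set $\mathcal S$ of sensors is protected. The actuators and the other sensors form the set $\mathcal I$ of components. An attack $a(k)\in\mathbb R^{\mathcal I}$ is added to their signals. By linearity, it leaves the measurements unchanged exactly when the state deviation satisfies
$$x(k+1)=Ax(k)+B_aa(k),\qquad 0=Cx(k)+D_aa(k). \tag{2}$$
Here $B_a=[B\ \ 0]$, and $D_a$ places the sensor entries of $a$ in the corresponding outputs.

**Definition 1.** An attack is *silent* on an interval, from a given initial state, if (2) holds throughout that interval. It is *perfectly undetectable* if it is silent on $\mathbb Z^+$ from the zero state.

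An attack is *on* $\Gamma\subseteq\mathcal I$ if all its supports lie in $\Gamma$, and it *uses* $i$ if $a_i\not\equiv0$. Attacks that start from the zero state are extended by zero to earlier times. We freely shift and linearly combine solutions of (2).

### 2.3 Model-Based and Data-Driven Security Indices

The security index $\delta(i)$ is the least $|\Gamma|$ such that a perfectly undetectable attack on $\Gamma$ uses $i$. Every minimum over an empty set is $+\infty$.

Split the data Hankel matrices of depth $2L$ into past halves $U^{\mathsf p},Y^{\mathsf p}$ and future halves $U^{\mathsf f},Y^{\mathsf f}$. Let $L_j^{\mathsf f}$ contain the future rows of component $j$, and $Y^{\mathsf f}_{\mathcal S}$ those of the protected sensors. Let $H$ and $T$ be the joint Hankel matrix without its last and first time step, respectively. The data-driven index is
$$\rho(i)\triangleq\min_{g}\ \sum_{j\in\mathcal I}\ \max_{k\in\mathbb Z^+}\ \mathbb I\{L_j^{\mathsf f}g(k)\ne0\}, \tag{3}$$
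subject to
$$U^{\mathsf p}g(0)=0,\quad Y^{\mathsf p}g(0)=0,\quad Y^{\mathsf f}_{\mathcal S}g\equiv0,\quad Hg(k+1)=Tg(k),\quad L_i^{\mathsf f}g\not\equiv0 .$$

For data as in Assumption 1, Shinohara et al. (2025, Theorem 1) prove that $\rho(i)=\delta(i)$. Their proof shows that the feasible sequences represent exactly the perfectly undetectable attacks using $i$, up to time shifts, with $L_j^{\mathsf f}g(k)=\pm(a_j(k),\dots,a_j(k+L-1))^\top$.

## 3. Mobile Security Index

We first define the index and determine when it equals $\delta(i)$. We then construct a computable bound.

### 3.1 Definition

For an integer $\tau\ge1$, the *load* of an attack is
$$\|a\|_{0,\tau}\triangleq\max_k|\Gamma_a[k,k+\tau-1]| .$$
If a component must be held during each injection and for the preceding $\tau-1$ steps, the load is the largest number of components held at once.

**Definition 2.** The *mobile security index* of $i\in\mathcal I$ is
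$$\delta_\tau(i)\triangleq\min\{\|a\|_{0,\tau}: a\text{ is perfectly undetectable and uses }i\}.$$
The *transient index* $\bar\delta_\tau(i)$ is the same minimum over attacks that vanish for all large $k$.

For $\tau\le L$, one obtains $\delta_\tau(i)$ from (3) by exchanging the sum and the maximum, and keeping the first $\tau$ rows of each $L_j^{\mathsf f}$ in the objective.

### 3.2 Condition for Equivalence between $\delta(i)$ and $\delta_\tau(i)$

The next theorem determines how much an attacker can gain by moving.

**Theorem 1.** *For every plant (1), every $i\in\mathcal I$, and every $\tau\ge1$,*
$$\delta_\tau(i)\le\bar\delta_\tau(i)\le\delta(i)\le\Big\lceil\frac{n+1}{\tau}\Big\rceil\delta_\tau(i). \tag{4}$$
*In particular, the three indices coincide if $\tau\ge n+1$. Whenever $\tau\le n$, some plant of order $n$ has a component with $\bar\delta_\tau(i)=1$ and $\delta(i)=\lceil(n+1)/\tau\rceil$.*

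Fix $i$, and call $\Gamma$ *safe* if no perfectly undetectable attack on $\Gamma$ uses $i$. Subsets of safe sets are safe.

Let $\mathcal V(\Gamma)$ be the subspace of states from which some attack on $\Gamma$ is silent forever, and let $v(\Gamma)$ be its dimension. Silence for $n$ steps already places the initial state in $\mathcal V(\Gamma)$, because the corresponding $t$-step subspaces decrease strictly until they become stationary.

Next, consider attacks on $\Gamma$ that are silent from the zero state up to a time $k$. Let $\mu(\Gamma)$ be the supremum of the $r\ge1$ for which such an attack first uses $i$ at time $k-r+1$, with $\mu(\Gamma)=0$ if there is none. Both $v$ and $\mu$ are non-decreasing in $\Gamma$.

**Lemma 1.** *Let $\Gamma$ be safe.*

*(i) We have $v(\Gamma)+\mu(\Gamma)\le n$.*

*(ii) Let $b,c\ge0$ and $b+c+1\ge n$. If an attack on $\Gamma$ is silent on $[-b,c]$ from some state and first uses $i$ at time $0$, then $\mu(\Gamma)\ge c+1$ or $v(\Gamma)\ge b+1$.*

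**Proof.** For (i), let $a$ be on $\Gamma$, silent from the zero state up to time $r-1\ge0$, and first use $i$ at time $0$. Suppose that $\sum_{j=1}^q\lambda_jx(j)\in\mathcal V(\Gamma)$, with $q\le r$ and $\lambda_q\ne0$. The attack $\sum_j\lambda_ja(k+j)$, $k\le-1$, is silent from the zero state and ends in $\mathcal V(\Gamma)$. It therefore extends on $\Gamma$ to an attack that is silent forever. Its $i$th entry at time $-q$ is $\lambda_qa_i(0)\neq0$, contradicting safety. Hence $x(1),\dots,x(r)$ are independent modulo $\mathcal V(\Gamma)$, which proves (i).

For (ii), let $a$ be the given attack. Its initial state lies in $\mathcal V(\Gamma)$, so some $a'$ on $\Gamma$ is silent on $[-b,\infty)$ from that state. Its states $x'(k)$ all lie in $\mathcal V(\Gamma)$. The difference $a-a'$ is silent on $[-b,c]$ from the zero state. If it uses $i$ during $[-b,0]$, then $\mu(\Gamma)\ge c+1$.

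Otherwise, $a'$ first uses $i$ at time $0$. Suppose that $\sum_{j=-b}^{q}\lambda_jx'(j)=0$, with $q\le0$ and $\lambda_q\ne0$. Then $\sum_j\lambda_ja'(k+j)$, $k\ge0$, is perfectly undetectable, and its $i$th entry at time $-q$ is $\lambda_qa_i'(0)\ne0$. This contradicts safety. Thus $x'(-b),\dots,x'(0)$ are independent, and $v(\Gamma)\ge b+1$. ∎

**Proof of Theorem 1.** The first inequality is immediate. For the second, let $G_\Gamma(z)$ consist of the columns of $C(zI-A)^{-1}B_a+D_a$ indexed by $\Gamma$. A perfectly undetectable attack on $\Gamma$ gives a vector $\sum_ka(k)z^{-k}$ in the kernel of $G_\Gamma$ over the formal Laurent series in $z^{-1}$. Since $G_\Gamma$ is rational, this kernel has a basis of polynomial vectors in $z^{-1}$. If $a$ uses $i$, so does one basis vector, and that vector is an attack on $\Gamma$ of finite duration.

For the third inequality, take a perfectly undetectable attack using $i$, and shift time so that its first use of $i$ is at $0$. We claim that one of the sets $\Gamma_a[c-n,c]$, $c\in[0,n]$, is not safe.

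Suppose that all are safe, and put $\Lambda_c\triangleq\Gamma_a[c-n+1,c]$. Choose the least $c\in[0,n]$ with $v(\Lambda_c)\ge n-c$; the value $c=n$ always qualifies. Then $\mu(\Lambda_{c-1})\ge c$. This is trivial for $c=0$, and otherwise follows from minimality and Lemma 1(ii) on $[c-n,c-1]$. Consequently, $\Gamma=\Lambda_{c-1}\cup\Lambda_c=\Gamma_a[c-n,c]$ satisfies
$$\mu(\Gamma)\ge c,\qquad v(\Gamma)\ge n-c.$$
Lemma 1(ii) on $[c-n,c]$ makes one of these inequalities strict, which contradicts Lemma 1(i). This proves the claim. Since $\lceil(n+1)/\tau\rceil$ windows of length $\tau$ cover $n+1$ steps, (4) follows.

Finally, let $\tau\le n$ and $q=\lfloor n/\tau\rfloor$. Take a single-input delay line with unprotected sensors $y_j(k)=u(k-n+j\tau)$, $j\in[0,q-1]$. Every undetectable attack on the actuator uses all $q$ sensors, so its index is $q+1=\lceil(n+1)/\tau\rceil$. An impulse and its $q$ cancellations occur at least $\tau$ steps apart, so its transient index is one. ∎

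The theorem shows that moving is useless when relocation takes more than $n$ steps. It also shows that exchanging the sum and the maximum in (3) is harmless for $L\ge n+1$, but can change the value for $L=n$.

### 3.3 Computation of a Lower Bound

We relax the requirement that the attack start from rest. Let $\sigma_\tau(i)$ be the least load of a solution of (2) on all of $\mathbb Z$ such that
$$a_i(k)=0\quad(k<0),\qquad a_i(0)\ne0 .$$

Fix a budget $s$. Form a finite directed graph whose vertices are the tuples $h=(\Gamma_1,\dots,\Gamma_{\tau-1})$ of subsets of $\mathcal I$. If $|\Gamma_1\cup\dots\cup\Gamma_{\tau-1}\cup\Gamma|\le s$, draw an edge $h\xrightarrow{\Gamma}h'$, where $h'$ consists of the last $\tau-1$ entries of $(h,\Gamma)$. For $\tau=1$, there is one vertex. An attack has load at most $s$ exactly when it follows a path, meaning that its supports lie in the successive labels.

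Let $\mathrm{Pre}_\Gamma(\mathcal Z)$ and $\mathrm{Post}_\Gamma(\mathcal Z)$ be the predecessors and successors of a set $\mathcal Z$ under one step of (2) with an attack on $\Gamma$. Starting from $\mathcal F_0(h)=\mathcal B_0(h)=\mathbb R^n$, define
$$\mathcal F_{t+1}(h)\triangleq\bigcup_{h\xrightarrow{\Gamma}h'}\mathrm{Pre}_\Gamma(\mathcal F_t(h')),\qquad
\mathcal B_{t+1}(h')\triangleq\bigcup_{h\xrightarrow{\Gamma}h',\ i\notin\Gamma}\mathrm{Post}_\Gamma(\mathcal B_t(h)). \tag{5}$$

Call an infinite silent future along a path *regular* if its labels eventually have some period $P_0$ and, for every positive multiple $P$ of $P_0$, there is a nonzero polynomial $\sum_j\lambda_jz^j$ with
$$\sum_j\lambda_j\,(x,a)(k+jP)=0 \tag{6}$$
for all large $k$. Define a regular past in the same way, with $k\to-\infty$.

**Lemma 2.** *The sequences (5) reach limits $\mathcal F_\infty,\mathcal B_\infty$ after finitely many steps. The limits are finite unions of subspaces, computable under Assumption 1. A state lies in $\mathcal F_\infty(h)$ exactly when it has an infinite silent future along a path from $h$. It lies in $\mathcal B_\infty(h)$ exactly when it has an infinite silent past along a path into $h$ whose labels avoid $i$. These futures and pasts can be chosen regular.*

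For $\tau=1$, the finite convergence of $\mathcal F_t$ is Proposition 1 of Poe et al. (2024).

**Proof.** By induction, the sets in (5) are finite unions of subspaces and decrease with $t$. They are algebraic sets, so Hilbert's basis theorem makes them stationary. A real subspace contained in a finite union of subspaces is contained in one of them. Equality of successive iterates is therefore decidable, and once it holds for every $h$, it persists. A state with an infinite future or past of the stated kind belongs to every iterate.

Conversely, write each $\mathcal F_\infty(h)$ as a finite union of subspaces $\mathcal Z$. For each pair $(h,\mathcal Z)$, stationarity gives an edge $h\xrightarrow{\Gamma}h'$ and a pair $(h',\mathcal Z')$ with $\mathcal Z\subseteq\mathrm{Pre}_\Gamma(\mathcal Z')$. Choosing attack values on a basis of $\mathcal Z$ gives a linear feedback that realizes this step.

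Following these choices produces an infinite future in which the pairs eventually have a period $P_0$. For a multiple $P$ of $P_0$ and a large $k_0$, there are linear maps $M$ and $F_r$ such that
$$(x,a)(k_0+r+jP)=F_rM^jx(k_0)\qquad(r,j\ge0).$$
The characteristic polynomial of $M$ gives (6). For $\mathcal B_\infty$, choose the preceding state and attack value linearly in the same way, and reverse the polynomial's coefficients. ∎

By Lemma 2, $\sigma_\tau(i)\le s$ if and only if, for some edge $h\xrightarrow{\Gamma}h'$, there are vectors $x,a$ with
$$x\in\mathcal B_\infty(h),\quad i\in\operatorname{supp}a\subseteq\Gamma,\quad Cx+D_aa=0,\quad Ax+B_aa\in\mathcal F_\infty(h'). \tag{7}$$
This amounts to finitely many rank tests.

> **Algorithm 1.** Computing $\sigma_\tau(i)$
>
> **Input:** a model or data as in Assumption 1, $\mathcal S$, $\tau$, and $i$.
>
> 1. For $s=1,\dots,|\mathcal I|$:
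>    - Iterate (5) until no set changes.
>    - If (7) is solvable for some edge, return $s$.
> 2. Return $+\infty$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 terminates and returns $\sigma_\tau(i)$. Moreover,*
$$\sigma_\tau(i)\le\delta_\tau(i)\le2\sigma_\tau(i),\qquad \sigma_\tau(i)\le\bar\delta_\tau(i)\le3\sigma_\tau(i).$$

**Proof.** The first statement follows from Lemma 2 and (7). The lower bounds follow by shifting a perfectly undetectable attack. It remains to prove the upper bounds when $s=\sigma_\tau(i)$ is finite. Let $(x,a)$ attain this value.

For the factor two, run the recursion for $\mathcal F_t$ using only edges whose labels avoid $i$. By the proof of Lemma 2, it becomes stationary at some step $t_*$. The attack $a$ avoids $i$ on $[-t_*,-1]$, so $x(-t_*)$ lies in a stationary set. Hence some $a'$ of load at most $s$ is silent on $[-t_*,\infty)$ from this state and never uses $i$. The difference $a-a'$ is silent from the zero state, uses $i$, and has load at most $2s$.

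For the factor three, use (7) and Lemma 2 to choose $(x,a)$ with a regular past and future. Outside some interval $[-k_1,k_1]$, its labels agree with periodic sequences $\Gamma^-(k)$ and $\Gamma^+(k)$. Choose a common multiple $P\ge2k_1+\tau$ of the two periods. Let $\sum_{j=0}^D\lambda_jz^j$, with $\lambda_D\ne0$, be the product of the two polynomials in (6). Then
$$(\tilde x,\tilde a)(k)\triangleq\sum_{j=0}^D\lambda_j(x,a)(k+jP)$$
solves (2) and vanishes for all large $|k|$. It uses $i$ because $\tilde a_i(-DP)=\lambda_Da_i(0)$.

For a window $W$ of length $\tau$, at most one translate $W+jP$ meets $[-k_1,k_1]$, and it contributes at most $s$ components. The other translates contribute only components in $\bigcup_{k\in W}\Gamma^-(k)$ or $\bigcup_{k\in W}\Gamma^+(k)$. Each of these sets has at most $s$ elements, so $\|\tilde a\|_{0,\tau}\le3s$. ∎

Thus an operator can always certify at least half of the true security level of a component. We make no claim that Algorithm 1 is efficient.

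**Remark 1.** One might try to compute $\delta_\tau(i)$ exactly by replacing $\mathcal B_\infty$ with the states silently reachable from zero. Proposition 2 in the arXiv version of Poe et al. (2024), stated without proof, asserts that these states form a finite union of subspaces. That assertion fails. For
$$x_1^+=x_1+a_1,\qquad x_2^+=x_1+x_2,\qquad 0=x_1+a_2$$
and $\tau=s=1$, the reachable set is the union of the lines $\mathbb R(1,k)$, $k\in\mathbb Z^+$.

## 4. Limits of Computation

This section shows that both factors in Theorem 2 are optimal.

**Theorem 3.** *Fix integers $\tau,s\ge1$. Under Assumption 1, no algorithm distinguishes*

*(a) $\delta_\tau(i)=s$ from $\delta_\tau(i)\ge2s$, or*

*(b) $\bar\delta_\tau(i)=s$ from $\bar\delta_\tau(i)\ge3s$.*

*This holds even when $A$ is nilpotent and the plant dimensions are bounded in terms of $\tau$ and $s$. For (a) with $s=1$, it holds with 49 actuators, 30 protected sensors, and $n\le420\tau$.*

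Finiteness of the indices is decidable by Theorem 2. Consequently, no algorithm encloses every finite $\delta_\tau(i)$ between bounds whose ratio is less than two, or every finite $\bar\delta_\tau(i)$ between bounds whose ratio is less than three.

### 4.1 Realization of Block Systems

A *block system* consists of $\ell$ rational linear equations
$$R_0\theta(t)+R_1\theta(t-1)=0,\qquad t\in\mathbb Z,$$
in blocks $\theta_1(t),\dots,\theta_E(t)\in\mathbb R^d$, where $d\ge2$. Smaller blocks can be padded with coordinates constrained to be zero. Solutions must vanish for all sufficiently negative $t$.

The *width* of a solution is the largest number of blocks that are nonzero at one time. Let $\omega$ be the least width of a solution in which the first coordinate of $\theta_1$ is not identically zero. Define $\bar\omega$ likewise for finitely supported solutions.

**Lemma 3.** *Given a block system and integers $\tau,s\ge1$ and $K\ge2$, put $J=K(d-1)+1$. One can construct a rational plant (1), with $A$ nilpotent and all sensors protected, and an actuator $i$ such that*
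$$s\min\{\omega,K\}\le\delta_\tau(i)\le s\omega,\qquad s\min\{\bar\omega,K\}\le\bar\delta_\tau(i)\le s\bar\omega .$$
*Its dimensions satisfy $m=sEJ$, $p=m-Ed+\ell$, and $n\le2\tau Jp$.*

**Proof.** We use a Reed–Solomon encoding. Read $\theta_e$ as the coefficients of a polynomial of degree less than $d$, with the constant term first. Let $w_{e,j,r}$ be its value at $j\in[0,J-1]$, repeated for $r\in[1,s]$. Counting roots shows that any $K$ or fewer nonzero blocks are simultaneously nonzero at some $j$. Each nonzero block is also nonzero at two or more values of $j$.

Write $w=V\theta$. Choose a rational left inverse $V^+$ and a rational matrix $Q$ with $m-Ed$ rows and $\ker Q=\operatorname{im}V$. The encoded solutions are characterized by
$$Qw(t)=0,\qquad R_0V^+w(t)+R_1V^+w(t-1)=0 .$$
Stack these $p$ equations as $S_0w(t)+S_1w(t-1)=0$. Take one actuator for each $(e,j,r)$, put $\Delta=\tau J$, and define
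$$\tilde u_{e,j,r}(k)\triangleq u_{e,j,r}(k+\tau j),\qquad y(k)=S_0\tilde u(k-\Delta)+S_1\tilde u(k-2\Delta).$$
All delays lie in $[1,2\Delta]$, so a minimal realization has nilpotent $A$ and order at most $2\Delta p$. An actuator attack $u$ is perfectly undetectable exactly when, for every residue $\phi$ modulo $\Delta$, the sequence $t\mapsto\tilde u(\phi+\Delta t)$ is an encoded solution.

If $Bu_0=0$, the impulse $u(0)=u_0$ is perfectly undetectable. Each residue of this impulse involves at most one value of $j$, which is impossible for a nonzero encoded block. Hence $u_0=0$, and $B$ has full column rank.

Let $i=(1,0,1)$, which carries the first coordinate of $\theta_1$. An undetectable attack using $i$ yields, in some residue, a solution of width at least $\omega$. At some $t$, therefore, $\min\{\omega,K\}$ blocks are nonzero at a common $j$. At time $\phi+\Delta t+\tau j$, at least $s\min\{\omega,K\}$ actuators are active.

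Conversely, shift a solution of width $\omega$ so that it vanishes for $t<0$. Set $u_{e,j,r}(\Delta t+\tau j)=w_{e,j,r}(t)$, with all other input values zero. This attack acts only at multiples of $\tau$, on at most $s\omega$ actuators each time. Both directions preserve finite support. ∎

**Remark 2.** Protection is inessential. Replace each sensor by $sK$ unprotected copies. An attack of load less than $sK$ leaves one copy untouched at each time, so the bounds on the indices still hold.

### 4.2 The Factor Two

Post's correspondence problem asks whether some nonempty sequence of indices gives the same concatenation of the words $\alpha_e$ as of the words $\beta_e$. It is undecidable for five pairs $(\alpha_e,\beta_e)$ (Neary, 2015).

**Proof of Theorem 3(a).** Index the pairs by $e\in[2,6]$, and write the words over the digits $\{1,2\}$. Let $[\alpha]$ be the value of $\alpha$ in base three, which determines $\alpha$. On $\mathbb R^4$, set $M_1=M_7=I$ and
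$$M_e(c,z,z',f)=\big(c,\ 3^{|\alpha_e|}z+[\alpha_e]c,\ 3^{|\beta_e|}z'+[\beta_e]c,\ c\big),\qquad e\in[2,6].$$
Consider seven blocks subject to
$$\theta_7(t)\in\mathbb R(1,0,0,0),\qquad \theta_1(t)\in\{z=z',\ f=c\},\qquad
\sum_{e=1}^6\theta_e(t)=\sum_{e=1}^7M_e\theta_e(t-1).$$

In a solution of width one, the first nonzero block must be $\theta_7=c(1,0,0,0)$, with $c\ne0$. At every later time, the right-hand side has first coordinate $c$. Exactly one of $\theta_1,\dots,\theta_6$ is then nonzero, and it equals the right-hand side.

Until $\theta_1$ is used, the solution thus selects a sequence of pairs, and $z/c$ and $z'/c$ record the two concatenations. The constraint on $\theta_1$ requires that this sequence be nonempty and that the concatenations agree. Conversely, any such sequence gives a solution of width one that ends by staying in $\theta_1$ forever.

Hence $\omega=1$ if the instance is solvable, and $\omega\ge2$ otherwise. Apply Lemma 3 with $E=7$, $d=4$, $\ell=9$, and $K=2$. ∎

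### 4.3 The Factor Three

For (b), we must also exclude solutions of width two. We do so by nesting an undecidable problem inside itself, in the spirit of the lower bound for searching trees in Parsons (1978).

Fix a finitely presented group with undecidable word problem (Novikov, 1955; Boone, 1959). Embed the free group on its generators in $SL_2(\mathbb Z)$ (Sanov, 1947). On $\mathbb R^5=\mathbb R\times\mathbb R^{2\times2}$, let $N_1,\dots,N_R$ be the maps $(c,Z)\mapsto(c,gZg^{-1})$ for the generators $g$, and $(c,Z)\mapsto(c,rZ)$ for the relators $r$. They generate a group $\mathcal G$ that preserves the first coordinate.

The orbit of $\eta=(1,I)$ consists of the pairs $(1,Z)$ with $Z$ in the normal closure of the relators. Therefore, given a word $W$ and $\zeta=(1,W)$, it is undecidable whether $\zeta\in\mathcal G\eta$.

A *network* has finitely many nodes: an input terminal, an output terminal, and some *cells*. Each node holds a vector in its own space and is *occupied* if that vector is nonzero. Both terminals have the same space $X$. A *link* between two nodes is a rational subspace of the product of their spaces. A *move* adds an element of one link to the contents of its two nodes.

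A *session* is a finite sequence of moves that begins and ends with all cells empty. Its *peak* is the largest number of cells occupied at once. The network is *conservative* if every session changes the terminals by $(-x,x)$ for some $x$, called its *transfer*.

**Lemma 4.** *Given $\zeta$, $q\ge1$, and $X=\mathbb R^d$, one can construct a conservative network $\mathcal N_q(X)$, of size independent of $\zeta$, with the following properties.*

*(i) If $\zeta\in\mathcal G\eta$, any $x\neq0$ can be carried from the input terminal to the output terminal by moves that each empty the only occupied node and occupy one other node.*

*(ii) If $\zeta\notin\mathcal G\eta$, every session with nonzero transfer has peak at least $q$.*

**Proof.** For $q=1$, join one cell with space $X$ to each terminal by the link $\{(-x,x)\}$.

*Construction of $\mathcal N_{q+1}(X)$.* Put $Y=X\otimes\mathbb R^5$. Take $R$ directed triangles that share one vertex $o$ and are otherwise disjoint. Their vertices, called *inner vertices*, are cells with space $Y$. Add an entry edge from the input terminal to $o$ and an exit edge from $o$ to the output terminal.

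Replace each triangle edge by a copy of $\mathcal N_q(Y)$, and the entry and exit edges by copies of $\mathcal N_q(X)$. A change at a terminal of a copy is applied to the corresponding endpoint through an injective linear map. These maps are identities, except for the following maps at $o$:

- $x\mapsto x\otimes\eta$ for the entry edge;
- $x\mapsto x\otimes\zeta$ for the exit edge;
- $I\otimes N_j$ for the last edge of triangle $j$.

Let $\pi:Y\to X$ extract the first coordinate of $\mathbb R^5$. A session restricts to a session of each copy. Each of these preserves the sum of the two terminal contents and the $\pi$-images of the inner contents. The new network is therefore conservative.

For (i), carry $x$ through the entry edge. Then traverse the triangles so as to transform $x\otimes\eta$ into $x\otimes\zeta$, and leave through the exit edge. Moves are reversible, so the inverses of the $N_j$ are available.

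*Proof of (ii).* Let $\zeta\notin\mathcal G\eta$, and consider a session with peak at most $q$. We show that its transfer is zero.

Cut the moves of each copy whenever all cells of that copy are empty, and call the pieces *excursions*. By induction, an excursion with nonzero transfer occupies $q$ of its cells at some instant. Mark one such instant for each of these excursions, and number the marks $1,\dots,M$ in time order. At a mark, all other cells are empty. In particular, the inner vertices are empty and no other excursion is in progress.

Let $\phi_k^-$ list the net amounts that excursion $k$ takes from the inner vertices before its mark. Let $\phi_k^+$ list the net amounts it gives them afterwards, and put $\phi_0^+=\phi_{M+1}^-=0$. An unmarked excursion has no net effect and does not straddle a mark. Hence
$$\phi_k^+=\phi_{k+1}^-,\qquad k\in[0,M]. \tag{8}$$

Write $y\sim y'$ if $y'=(I\otimes N)y$ for some $N\in\mathcal G$. For a marked excursion on a triangle edge, let $z_k$ be the sum of the amounts taken from its own two terminals before its mark. By conservation, $z_k$ is also the sum given to them afterwards. If $\phi_k^-$ or $\phi_k^+$ vanishes outside one vertex, its value there is therefore equivalent to $z_k$.

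Two consecutive marks on the same triangle edge have $z_k=z_{k+1}$ by (8). Distinct edges share at most one vertex, so two consecutive marks on distinct triangle edges have $z_k\sim z_{k+1}$.

Call an index *outer* if it is $0$, $M+1$, or a mark on the entry or exit edge. For an outer index, $\phi^\pm$ vanishes outside $o$. By (8) and the preceding observations, consecutive outer indices $k<l$ satisfy
$$\phi_k^+(o)\sim\phi_l^-(o).$$
Each side is zero, or has the form $y\otimes\eta$ for the entry edge or $y\otimes\zeta$ for the exit edge. Applying $\pi$ shows that both sides have the same $y$. If $y\ne0$, then $k$ and $l$ belong to the same edge, because $\zeta\notin\mathcal G\eta$, and the two sides are equal.

The contributions of the entry edge to $o$ thus cancel in pairs. Their sum is $x\otimes\eta$, where $x$ is the transfer of the session, so $x=0$. ∎

**Proof of Theorem 3(b).** Take a left and a right copy of $\mathcal N_5(\mathbb R)$. The left output terminal and the right input terminal are called *docks*. Introduce the following blocks:

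- a scalar $\theta_1(t)=c(t)$;
- a block $\xi_v(t)$ for every cell and dock $v$;
- for each orientation of each link, a block $f(t)=(f'(t),f''(t))$ constrained to that link, with $f'$ at the tail and $f''$ at the head.

For every cell and dock $v$, impose
$$\xi_v(t)=\kappa\,\xi_v(t-1)+\sum_{\text{tail}=v}f'(t)+\kappa\sum_{\text{head}=v}f''(t-1)+b_v(t).$$
Here $\kappa=1$ on the left and $\kappa=2$ on the right. The term $b_v(t)$ is $-c(t)$ at the left dock, $2c(t-1)$ at the right dock, and zero elsewhere. The other two terminals have no blocks or equations. Multiplying the right blocks by $2^{-t}$ reduces their equations to the case $\kappa=1$, with dock input $2^{-(t-1)}c(t-1)$.

Suppose that $\zeta\in\mathcal G\eta$. By Lemma 4(i), carry a unit through the left network, pass it through $c$, and carry it through the rescaled right network. Spend one time step in each link block and one in each node block. This is a finitely supported solution of width one, so $\bar\omega=1$.

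Suppose now that $\zeta\notin\mathcal G\eta$, and that a finitely supported solution with $c\not\equiv0$ has width at most two. We claim that
$$\begin{aligned}
\text{all left blocks vanish at }t&\ \Longrightarrow\ \textstyle\sum_{r\le t}c(r)=0,\\
\text{all right blocks vanish at }t&\ \Longrightarrow\ \textstyle\sum_{r<t}2^{-r}c(r)=0 .
\end{aligned} \tag{9}$$
For the first implication, perform the left moves $f(r)$, $r\le t$, in time order. After the moves of time $r$, cell $v$ holds $\xi_v(r)+\sum_{\text{head}=v}f''(r)$, so at most two cells are occupied. There are at most two nonzero moves per time step, so at most four cells are occupied in between. We obtain a session with peak at most four and transfer $\sum_{r\le t}c(r)$. This transfer is zero by Lemma 4(ii). The rescaled right network gives the second implication.

For large $t$, (9) yields $\sum_r c(r)=\sum_r2^{-r}c(r)=0$. Thus $c$ is nonzero at three or more times. Let $t_1<t_2<t_3$ be the first three.

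At $t_2$, the block $c$ is nonzero, and by (9) so is some right block. All left blocks must then vanish, which gives $c(t_2)=-c(t_1)$. At $t_3$, the two sums in (9) are
$$c(t_3)\ne0\qquad\text{and}\qquad(2^{-t_1}-2^{-t_2})\,c(t_1)\ne0 .$$
A left block, a right block, and $c$ are therefore nonzero together, a contradiction. Hence $\bar\omega\ge3$, and Lemma 3 with $K=3$ completes the proof. ∎

## 5. Conclusion

We defined a security index for attackers who move between components. It equals the usual index when the window is longer than the plant order, and it is uncomputable on plants whose order is at most a constant multiple of the window length. From an exact rational model or sufficiently exciting rational data, the best computable factor is two, or three for attacks that must end. The hard instances are highly structured. It remains open which physical classes of plants admit exact or efficient computation.

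## References

Boone, W.W. (1959). The word problem. *Annals of Mathematics*, 70(2).

Gracy, S., Milošević, J., and Sandberg, H. (2021). Security index based on perfectly undetectable attacks: Graph-theoretic conditions. *Automatica*, 134, 109925.

Liu, C., Wu, J., Long, C., and Wang, Y. (2017). Dynamic state recovery for cyber-physical systems under switching location attacks. *IEEE Transactions on Control of Network Systems*, 4(1).

Markovsky, I. and Rapisarda, P. (2008). Data-driven simulation and control. *International Journal of Control*, 81(12).

Mihailova, K.A. (1958). The occurrence problem for direct products of groups. *Doklady Akademii Nauk SSSR*, 119.

Milošević, J., Teixeira, A., Johansson, K.H., and Sandberg, H. (2020). Actuator security indices based on perfect undetectability: Computation, robustness, and sensor placement. *IEEE Transactions on Automatic Control*, 65(9).

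Müller-Olm, M. and Seidl, H. (2004). A note on Karr's algorithm. In *Proc. ICALP*.

Neary, T. (2015). Undecidability in binary tag systems and the Post correspondence problem for five pairs of words. In *Proc. STACS*.

Novikov, P.S. (1955). On the algorithmic unsolvability of the word problem in group theory. *Trudy Mat. Inst. Steklov*, 44.

Ostrovsky, R. and Yung, M. (1991). How to withstand mobile virus attacks. In *Proc. PODC*.

Parsons, T.D. (1978). Pursuit-evasion in a graph. In *Theory and Applications of Graphs*. Springer.

Paterson, M.S. (1970). Unsolvability in 3×3 matrices. *Studies in Applied Mathematics*, 49.

Poe, K., Mallada, E., and Vidal, R. (2024). Invertibility of discrete-time linear systems with sparse inputs. arXiv:2403.20294.

Sandberg, H., Teixeira, A., and Johansson, K.H. (2010). On security indices for state estimators in power networks. In *First Workshop on Secure Control Systems*.

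Sanov, I.N. (1947). A property of a representation of a free group. *Doklady Akademii Nauk SSSR*, 57.

Shinohara, T., Johansson, K.H., and Sandberg, H. (2025). Security index from input/output data: Theory and computation. arXiv:2511.09524.
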